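# A Short Proof of the Facet Description of Embedding Formulations for SOS2 Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vielma described the facets of the embedding formulation of an SOS2 constraint with $n\ge2$ segments, for every 0-1 encoding of the segments. He deduced that the least possible number of general inequalities in such a formulation is $2\lceil\log_2 n\rceil$. We give a short proof of both results, including the affine hull and the exact list of facets. The idea is to fix the continuous variables. What remains is a sum of segments, whose facets can be read off directly. The same argument gives the extension by Huchette and Vielma to unions of faces of a simplex, under their spanning condition. We also determine the exact minimum number of facets of an SOS2 embedding formulation over all 0-1 encodings.

*Key words:* mixed integer programming; ideal formulations; special ordered sets; zonotopes

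## 1. Introduction

Special ordered sets of type 2 (SOS2) are a standard tool for modeling piecewise linear functions [1]. They require a vector $\lambda$ of convex multipliers to satisfy

$$\lambda\in\bigcup_{i=1}^n \operatorname{conv}\{e^i,e^{i+1}\}. \tag{1}$$

A mixed integer programming formulation of (1) is obtained by attaching a different 0-1 vector $h^i$ to each segment and taking the convex hull. This *embedding formulation* is ideal, meaning that its integer variables are integral at every vertex. Its size depends heavily on the vectors $h^i$.

The main theorem of Vielma's study of these formulations explains this dependence. Apart from bounds on $\lambda$, there are exactly two facets for each hyperplane spanned by the differences $h^{i+1}-h^i$. The theorem is Proposition 11 of the preprint [8], and a sharper form is Proposition 2 of the journal version [9]. It implies that no encoding needs fewer general inequalities than the logarithmic formulation of Vielma and Nemhauser [11].

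The earlier proofs known to us study the faces of the whole polytope. The proof in [8] compares maximal sets of tight vertices and draws on three preliminary results, one of them proved by tilting inequalities. The journal version reports that its proof, deferred to a separate section, goes through a characterization of all faces. Huchette and Vielma [3] obtain the inequality description, without irredundancy, for more general disjunctions. They divide the possible facets into three cases and exclude one by tilting within a two-dimensional cone. For the unary encoding $h^i=e^i$ there is also a network approach by Kis and Horváth [4].

We work with slices of the polytope instead, which leads to the following contributions.

1. **A short proof of the full theorem.** For fixed $\lambda$, the feasible values of the remaining variables form a sum of segments. Vielma's inequalities are the facet inequalities of this sum. The proof needs no preliminary lemma, no classification of the faces of the formulation and no tilting. It also yields the theorem of [3].

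2. **Sharper counts for 0-1 encodings.** We close the gap between the bounds in [9] on the smallest total size of an SOS2 embedding formulation. We also show that the bound $2\lceil\log_2n\rceil$ survives if facets involving only the integer variables are not counted. Such facets can occur, contrary to an auxiliary claim in [8].

The geometric ingredients are classical. The Cayley trick identifies slices of a Cayley embedding with Minkowski sums [2], and the faces of sums of segments, or zonotopes, are well understood [12, Lecture 7]. The Cayley trick is applied to formulations in [8, Section 2.2], [10, Section 4] and [5, Proposition 3.1]. In those applications the 0-1 variables of a unary encoding are the weights of the sum. Our observation, which we have not seen used for this theorem, is that for *every* encoding the continuous variables can serve as the weights. We prove the facts about sums that we need as they arise.

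We write $[n]=\{1,\dots,n\}$, $e^v$ for a unit coordinate vector, and $\Delta^V=\{\lambda\in\mathbb R^V_+:\sum_v\lambda_v=1\}$. The notation $\lambda>0$ means that all coordinates are positive. The rank of a family of vectors is the dimension of its span, and sums of sets are Minkowski sums.

Section 2 gives the definitions. Section 3 proves the theorem and then refines the counts. Section 4 treats other disjunctions, and the appendix contains the counterexample mentioned above.

## 2. Formulations and complexity

Let $n\ge2$, $V=[n+1]$ and $K=\lceil\log_2n\rceil$. The definitions follow [8, 9], except that we allow real codes.

**Definition 1 (Encoding).** An *encoding* is a sequence $H=(h^i)_{i=1}^n$ of distinct points of $\mathbb R^k$. It is a *0-1 encoding* if all $h^i\in\{0,1\}^k$. A *Gray code* is a 0-1 encoding with $k=K$ whose consecutive points differ in exactly one coordinate.

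Gray codes exist for all $n$. One is given by the first $n$ words of the *reflected Gray code* [6]. This code starts at $0$, and its $i$-th step flips coordinate $j$, where $2^{j-1}$ is the largest power of two dividing $i$.

**Definition 2 (Embedding formulation).** The polytope associated with (1) and $H$ is

$$Q(H)=\operatorname{conv}\{(e^i,h^i),\ (e^{i+1},h^i): i\in[n]\}\subseteq\mathbb R^V\times\mathbb R^k .$$

We write its points as $(\lambda,y)$.

**Definition 3 (Embedding complexity).** A facet of $Q(H)$ is *general* if no inequality in $\lambda$ alone defines it. It is an *embedding facet* if, in addition, no inequality in $y$ alone defines it. We let $\operatorname{mc}(n)$, $\operatorname{mc}_G(n)$ and $\operatorname{mc}_M(n)$ be the minimum numbers of facets, general facets and embedding facets of $Q(H)$ over all 0-1 encodings, with $k$ arbitrary.

We use one textbook fact about a polytope $P$ of positive dimension [7, Section 8.4]. Within $\operatorname{aff}(P)$, one inequality per facet describes $P$. Conversely, if a system describes $P$ within $\operatorname{aff}(P)$ and no inequality can be deleted, then its inequalities correspond one-to-one to the facets.

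## 3. Facets and embedding complexity for SOS2 constraints

Given an encoding $H$, set $h^0=h^1$, $h^{n+1}=h^n$ and $c^i=h^{i+1}-h^i$ for $0\le i\le n$. The vectors $c^i$ span the linear space $L(H)$ parallel to $\operatorname{aff}(H)$. Let $r=\dim L(H)$ and

$$\begin{aligned}
B&=\{b\in L(H): \|b\|=1 \text{ and } \{c^i: b\cdot c^i=0\}\text{ has rank } r-1\},\\
J&=\{v\in V: \{c^i: i\ne v-1\}\text{ has rank } r\}.
\end{aligned}$$

If the $c^i$ span $\ell$ linear hyperplanes of $L(H)$, then $B$ consists of their $2\ell$ unit normals. Since $c^0=c^n=0$, the set $J$ contains $1$ and $n+1$. We state Vielma's theorem in the sharper form of [9].

**Proposition 1 (Vielma).** *For every encoding $H$, the polytope $Q(H)$ is described by*

$$\sum_{v\in V}\lambda_v=1,\qquad y\in\operatorname{aff}(H), \tag{2a}$$

$$b\cdot y\le\sum_{v\in V}\max\{b\cdot h^{v-1},\,b\cdot h^v\}\,\lambda_v\qquad\forall b\in B, \tag{2b}$$

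$$\lambda_v\ge0\qquad\forall v\in J. \tag{2c}$$

*Its affine hull is given by (2a). The inequalities (2b) and (2c) define pairwise distinct facets, and those defined by (2b) are general. Thus there are $1+k-r$ independent equations, $2\ell$ general facets and $|J|$ facet defining bounds on $\lambda$, where $2\le|J|\le n+1$.*

**Proof.** Write $Q=Q(H)$ and $S_v=\operatorname{conv}\{h^{v-1},h^v\}$.

*Slices.* The points generating $Q$ that have first component $e^v$ are $(e^v,h^{v-1})$ and $(e^v,h^v)$. In a convex combination equal to $(\lambda,y)$, their total weight is $\lambda_v$. Hence, for $\lambda\in\Delta^V$,

$$Q_\lambda:=\{y:(\lambda,y)\in Q\}=\sum_{v\in V}\lambda_vS_v. \tag{3}$$

Let $b\in L(H)$ be a unit vector. We maximize $b\cdot y$ over (3) by maximizing over each summand, so the maximum is the right-hand side of (2b). The maximizers form a translate of the sum of those segments $\lambda_vS_v$ that are orthogonal to $b$. If $\lambda>0$, this face has dimension $\operatorname{rank}\{c^i:b\cdot c^i=0\}$, while $Q_\lambda$ has dimension $r$. So the face is a facet exactly when $b\in B$. We have shown:

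> $(\ast)$ For each $\lambda\in\Delta^V$ with $\lambda>0$, the slice $Q_\lambda$ has affine hull $\operatorname{aff}(H)$, and (2b) lists its facet inequalities, each once.

*From slices to $Q$.* Let $R\supseteq Q$ be the set defined by (2a), (2b) and $\lambda\ge0$. By $(\ast)$, every point of $R$ with $\lambda>0$ lies in $Q$. Any point of $R$ is a limit of such points, along the segment joining it to a point of $Q$ with $\lambda>0$. Hence $R=Q$.

As $Q$ projects onto $\Delta^V$ and has an $r$-dimensional slice, its affine hull is given by (2a). By $(\ast)$, deleting an inequality of (2b) would enlarge a slice, so each of them is needed. The face of $Q$ that it defines contains some but not all points of that slice, so no inequality in $\lambda$ alone defines this face.

*Bounds.* If $v\notin J$, the vectors $c^i$ with $i\ne v-1$ span a hyperplane with normals $\pm b\in B$, and $b\cdot c^{v-1}\ne0$. Adding (2b) for $b$ and $-b$ gives $|b\cdot c^{v-1}|\,\lambda_v\ge0$. Thus (2b) implies $\lambda_v\ge0$, and (2) describes $Q$.

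If $v\in J$, take $\lambda_v=-\varepsilon$, $\lambda_u=(1+\varepsilon)/n$ for $u\ne v$, and $y=\sum_u\lambda_u(h^{u-1}+h^u)/2$. This point satisfies (2a), and its slack in (2b) is

$$\tfrac12\sum_{u\in V}|b\cdot c^{u-1}|\,\lambda_u .$$

Because $v\in J$, each $b\in B$ has $b\cdot c^{u-1}\neq0$ for some $u\ne v$. For small $\varepsilon>0$ all these slacks are therefore positive, and the point violates only $\lambda_v\ge0$.

So no inequality of (2) can be deleted, and the inequalities correspond one-to-one to the facets. □

To pass to complexity bounds, note that an affine subspace of dimension $s$ contains at most $2^s$ points of $\{0,1\}^k$, because some $s$ coordinates determine its points. In particular, $r\ge K$ for every 0-1 encoding.

**Corollary 1 (Vielma).** *We have $\operatorname{mc}_G(n)=2K$ and $n+1\le\operatorname{mc}(n)\le n+1+2K$. Every Gray code satisfies both upper bounds with a single equation. The lower bound $n+1$ holds for the number of facets of any polyhedron that projects onto $\Delta^V$.*

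**Proof.** Choose a basis of $L(H)$ among the $c^i$. Omitting one vector at a time gives $r$ distinct spanned hyperplanes, so $\ell\ge r\ge K$. For a Gray code, $r=k=K$ and every nonzero $c^i$ has the form $\pm e^j$. Hence $B=\{\pm e^1,\dots,\pm e^K\}$, and Proposition 1 gives the upper bounds.

In a polyhedron projecting onto $\Delta^V$, the preimages of the $2^{n+1}-1$ nonempty faces of $\Delta^V$ are distinct faces. A polyhedron with $m$ facets has at most $2^m$ nonempty faces, so $m\ge n+1$. □

This completes the proof of the theorem and of its optimality statement. The next two subsections are refinements.

### 3.1. Facets that involve both groups of variables

In [8] every inequality of (2b) is counted as an embedding inequality. Example 1 in the appendix shows that one of them can reduce to a bound on $y$. This does not affect [9], which counts general facets. The optimal value is the same under the stricter count.

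**Proposition 2.** *For every encoding $H$, the polytope $Q(H)$ has at least $2r$ embedding facets. Consequently $\operatorname{mc}_M(n)=2K$.*

**Proof.** Call $b\in B$ *flat* if $\max\{b\cdot h^{v-1},b\cdot h^v\}=b\cdot h^1$ for all $v\in V$. The vectors $b$ and $-b$ are not both flat, since $b\cdot h^i$ is not constant.

Suppose an inequality $\beta\cdot y\le\gamma$ defines the facet belonging to $b$. We may take $\beta$ to be a unit vector in $L(H)$. By $(\ast)$, we then have $\beta=b$, and $\gamma$ equals the right-hand side of (2b) for every positive $\lambda\in\Delta^V$. Hence $b$ is flat. It thus suffices to find $2r$ elements of $B$ that are not flat. In doing so we identify vectors with their positive multiples.

Let $i_1<\dots<i_r$ be the indices $i\ge 1$ with $c^i\notin\operatorname{span}\{c^0,\dots,c^{i-1}\}$. The vectors $c^{i_j}$ form a basis of $L(H)$. Let $b^1,\dots,b^r$ be the dual basis, so that $\pm b^j\in B$. For each $j$ we find two non-flat elements of $B$ whose last nonzero coordinate in the dual basis is the $j$-th.

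Put $i=i_j$. Then $b^j\cdot h^{i+1}=b^j\cdot h^1+1$, so $b^j$ is not flat. If $-b^j$ is not flat either, we are done. Otherwise its flatness at $v=i+2$ gives $b^j\cdot c^{i+1}=-1$. Then $c^{i+1}$ is not a basis vector, so it lies in the span of $c^{i_1},\dots,c^{i_j}$. It differs from $-c^i$ because $h^{i+2}\ne h^i$. Hence $\alpha:=b^m\cdot c^{i+1}\ne0$ for some $m<j$.

The vector $b^m+\alpha b^j$ is orthogonal to $c^{i+1}$ and to the $r-2$ basis vectors other than $c^{i_m}$ and $c^{i_j}$. These $r-1$ vectors are independent, because $b^j$ vanishes on all but the first. So $\pm(b^m+\alpha b^j)\in B$, and one of the two is not flat.

The last claim follows from $r\ge K$ and Corollary 1. □

### 3.2. The exact number of facets

Proposition 3 of [9] determines the smallest total size up to an additive term $K$. The set $J$ contains enough information to remove this gap.

**Proposition 3.** *For $n\ge2$,*

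$$\operatorname{mc}(n)=\begin{cases}n+2K-1&\text{if } n\le3\cdot2^{K-2},\\ n+2K&\text{otherwise.}\end{cases}$$

*The first $n$ words of the reflected Gray code attain the minimum.*

**Proof.** For a 0-1 encoding let $t=n+1-|J|$ and $s=r-K\ge0$. By Proposition 1 and $\ell\ge r$, the number of facets is

$$N=2\ell+n+1-t\ \ge\ n+2K+1+2s-t .$$

Each of the $t$ steps $c^{v-1}$ with $v\notin J$ lies outside the span of all other steps. Removing them therefore leaves steps of rank $r-t$, and it cuts $h^1,\dots,h^n$ into $t+1$ runs. Each run lies in an affine subspace of dimension $r-t$, so

$$n\le(t+1)\,2^{K+s-t}. \tag{4}$$

The right-hand side is nonincreasing in the integer $t\ge0$. If $N\le n+2K-1$, then $t\ge2s+2$, and (4) gives $n\le(2s+3)2^{K-s-2}\le3\cdot2^{K-2}$. If $N\le n+2K-2$, then $t\ge2s+3$, and (4) gives $n\le(2s+4)2^{K-s-3}\le2^{K-1}$, contradicting the definition of $K$. This proves the lower bound.

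For the reflected Gray code, $\ell=K$. Among steps $1,\dots,n-1$, coordinate $K$ flips only at step $2^{K-1}$, so $t\ge1$. If $n\le3\cdot2^{K-2}$, then $K\ge2$ and coordinate $K-1$ flips only at step $2^{K-2}$, so $t\ge2$. □

In [9] each equation is also counted, as two inequalities. Every encoding needs at least one equation and a Gray code needs exactly one, so that convention adds $2$ to the values above.

## 4. Other unions of faces of a simplex

The slicing argument does not require the sets $S_v$ to be segments. Let $T_1,\dots,T_n$ be nonempty sets whose union is a finite set $V$. For an encoding $H$, let

$$Q(\mathcal T,H)=\operatorname{conv}\{(e^v,h^i): i\in[n],\ v\in T_i\},\qquad C=\{h^j-h^i:T_i\cap T_j\ne\emptyset\}.$$

For $b\in L(H)$, define $m_v(b)=\max\{b\cdot h^i: v\in T_i\}$ and

$$C(b)=\{h^j-h^i:\ b\cdot h^i=b\cdot h^j=m_v(b)\text{ for some }v\in T_i\cap T_j\}.$$

**Proposition 4.** *If $C$ spans $L(H)$, then $Q(\mathcal T,H)$ consists of the points $(\lambda,y)\in\Delta^V\times\operatorname{aff}(H)$ that satisfy*

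$$b\cdot y\le\sum_{v\in V}m_v(b)\,\lambda_v \tag{5}$$

*for all unit vectors $b\in L(H)$ such that $C(b)$ has rank $r-1$. These inequalities define pairwise distinct facets.*

**Proof.** Equation (3) holds with $S_v=\operatorname{conv}\{h^i:v\in T_i\}$. Maximizing over each summand shows that the maximum of $b\cdot y$ on the slice is the right-hand side of (5). For $\lambda>0$, the linear space parallel to the slice is $\operatorname{span}(C)=L(H)$, and the one parallel to the maximizing face is $\operatorname{span}(C(b))$. So $(\ast)$ holds with the stated inequalities in place of (2b). The step "From slices to $Q$" now applies unchanged. □

Since $C(b)\subseteq C\cap b^\perp$, each $b$ in Proposition 4 is normal to a hyperplane spanned by $C$. Moreover, (5) is valid for every $b$. Imposing (5) for both normals of every hyperplane spanned by $C$ therefore also describes $Q(\mathcal T,H)$. This is Theorem 1 of [3], and Proposition 4 shows in addition which of its inequalities (5) are needed.

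## Appendix. An additional example

For SOS2 constraints, Proposition 7 of the preprint [8] asserts that a facet defining inequality of $\operatorname{conv}(H)$ never defines a facet of $Q(H)$. The following encoding shows otherwise, which is why Proposition 2 needs its own proof.

**Example 1.** Let $n=5$ and

$$H=\big((0,0,1),\ (1,0,1),\ (1,1,1),\ (1,1,0),\ (0,1,1)\big).$$

Here $r=3$, $c^1=e^1$ and $c^2=e^2$, so $e^3\in B$. Since $\max\{h^{v-1}_3,h^v_3\}=1$ for all $v\in[6]$, inequality (2b) for $b=e^3$ reads $y_3\le\sum_v\lambda_v=1$. By Proposition 1, the bound $y_3\le1$ defines a facet of $Q(H)$. It also defines the square base of the pyramid $\operatorname{conv}(H)$.
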